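# A Four-Thirds Law for the Convex Relaxation Barrier in Neural Network Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-wise relaxations of ReLU networks range from greedy bound propagation to LP-all, which solves two linear programs per neuron and is optimal among them. Salman et al. (2019) found experimentally that LP-all certifies only slightly larger radii than the greedy method. We determine this gain for wide networks of any fixed depth $L$. The weights may be arbitrary dense matrices of bounded spectral norm, the pre-activations are of order one, and the only randomness is a small perturbation of the biases. We prove that each certified radius is, up to a factor $1+o(1)$, the root of an explicit polynomial. It follows that CROWN, which solves no linear program, attains the radius of LP-all. For margins of order one, LP-all beats the greedy radius by a factor $4/3+O(L2^{-L})$, while the true robust radius is larger by a factor that diverges with the width. If the output weights are balanced in sign, the limiting gain is exactly $(4/3)^{1-2^{-L}}$.

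## 1 Introduction

Let $f$ be the margin of a ReLU classifier, that is, the correct logit minus a competing one. Let $B$ be the unit ball of a norm. The classifier resists this competitor at an input $x^{\rm nom}$ and radius $\epsilon$ if

$$\min_{\delta\in\epsilon B} f(x^{\rm nom}+\delta)>0. \tag{1}$$

Most scalable verifiers bound (1) from below by enclosing each ReLU in a convex set. Salman et al. (2019) unified these methods and identified the best one, LP-all. They then spent 22 CPU-years comparing it with LP-greedy, the algorithm of Wong and Kolter (2018). The certified radius grew only modestly and stayed far from the radius at which attacks succeed. They called this the *convex relaxation barrier*.

Why should thousands of exact linear programs gain so little over one greedy pass? There is no worst-case explanation, since on some networks the gain is unbounded (Section 3). One might also expect small gains in each layer to compound with depth.

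Our **first contribution** is an asymptotic formula for the bounds computed by LP-all, LP-greedy, the intermediate method LP-last, and CROWN (Theorem 4.1). It holds for all weights of bounded spectral norm once the biases are slightly perturbed. All four bounds come from one quadratic recursion.

Our **second contribution** is to deduce the exact gain in radius (Theorem 4.2).

1. LP-all gains nothing over CROWN in the wide limit. Optimizing slopes or dual variables therefore cannot improve the radius by any fixed factor.
2. Over LP-greedy it gains a factor that tends to $4/3$ with depth, whatever the weights and the norm. Gains do compound in the *value* of the bound, doubly exponentially in $L$, but they amount to a single rescaling of the radius.

Of the 49 networks for which Salman et al. report both radii, 47 have a ratio below $4/3$. Their widest normally trained nine-layer network has ratio 1.33.

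## 2 Preliminaries and Related Work

**Optimal and greedy relaxations.** The triangle relaxation is due to Ehlers (2017). LP-greedy computes the same bounds as Fast-Lin (Weng et al., 2018), whose authors also observed a small gap to linear programming. CROWN (Zhang et al., 2018) and DeepPoly (Singh et al., 2019a) choose the lower slope adaptively. Lyu et al. (2020) showed that back-substitution exactly solves the program with one linear bound on each side of a neuron. They and Xu et al. (2021) optimize the slopes numerically. We know of no earlier theorem that quantifies the ratios between the resulting radii.

**Limits of relaxed verifiers.** Baader et al. (2024) and Mao et al. (2026) prove worst-case incompleteness for single-neuron and multi-neuron relaxations. Shi et al. (2021) and Mao et al. (2024) analyze the growth of interval bounds under random weights. Chiu et al. (2026) study the loss caused by replacing a layer's reachable set with a box. The relaxations of Singh et al. (2019b) and Tjandraatmadja et al. (2020) leave the layer-wise framework and are not covered here.

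**Techniques.** Our model is a smoothed analysis in the sense of Spielman and Teng (2004). Hanin and Rolnick (2019) used bias densities to control how many neurons lie near a kink. Lemma B.1 adapts the symmetrization approach to random submatrices of Rudelson and Vershynin (2007).

## 3 Relaxed Verifiers in a Smoothed Model

**Problem setting.** The network has $L$ hidden layers of width at most $n$:

$$z^{(1)}=W^{(1)}x+b^{(1)}+\xi^{(1)},\qquad h^{(l)}=\mathrm{ReLU}(z^{(l)}),\qquad z^{(l+1)}=W^{(l+1)}h^{(l)}+b^{(l+1)}+\xi^{(l+1)}.$$

Its margin is $f=b_o-c^\top h^{(L)}$. The entries of $\xi$ are independent, with a fixed density $\varphi$ whose logarithm is $K$-Lipschitz. Laplace or logistic noise of any fixed scale, however small, qualifies for some $K\ge1$.

We write $\hat z$ for the pre-activations at $x^{\rm nom}$. The output bias only sets the nominal margin $\mu=f(x^{\rm nom})$, which we treat as a parameter with $n^{-1/2}\le\mu\le K$. Throughout, $L$, $K$ and $\varphi$ are fixed and $n\to\infty$.

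**The verifiers.** Suppose a neuron has pre-activation interval $[\underline z,\overline z]$. Unless $\underline z<0<\overline z$, it is linear and is treated exactly. Otherwise put $\alpha=\overline z/(\overline z-\underline z)$. Every verifier imposes $h\le\alpha(z-\underline z)$, together with its own lower bound:

- **LP-all** uses $h\ge\max(0,z)$.
- **LP-greedy** uses $h\ge\alpha z$.
- **CROWN** uses $h\ge z$ if $\alpha>1/2$ and $h\ge0$ if $\alpha<1/2$, with either choice at a tie.

Each of these takes as a neuron's interval the range of its pre-activation over the same relaxation of the earlier layers. For the last two, back-substitution computes this range, because the bounds it selects can all be met with equality. **LP-last** takes the intervals of LP-greedy and then solves the final triangle program exactly.

For a verifier $\mathsf V$, let $\mathrm{Loss}_{\mathsf V}(\epsilon)$ be $\mu$ minus its lower bound on (1). It certifies $\epsilon$ when this loss is below $\mu$. By induction over the layers, LP-all has the smallest intervals and the smallest loss, and its loss is nondecreasing in $\epsilon$.

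The other losses need not be monotone. We therefore define $\epsilon_{\mathsf V}$ as the largest certified radius on the grid $\{(1+1/\log n)^m:m\in\mathbb Z\}$. The true robust radius is $\epsilon_*$.

**Assumptions.** For a first-layer neuron $j$, let $G_j=\max_{\delta\in B}(W^{(1)}\delta)_j$.

- **(H1) Bounded norms.** We have $\|c\|_2\le K$, $\|W^{(l)}\|_{\rm op}\le K$ for $l\ge2$, and $\|W^{(1)}\delta\|_2\le K$ for $\delta\in B$.
- **(H2) Density.** Every column of $W^{(l)}$, $l\ge2$, has $\ell_1$ norm at least $\sqrt n/K$. So does the first-layer vector $(G_j/\sqrt n)_j$. In layer $L$, only rows $j$ with $c_j\ge1/(K\sqrt n)$ are counted.
- **(H3) Pre-activations of order one.** With probability $1-o(1)$, $\|\hat z^{(l)}\|_2\le K\sqrt n$ for all $l$.

No randomness of the weights is assumed, and rescaling $B$ does not change ratios of radii. If $\varphi$ has finite variance, (H3) follows from the same bound without noise, after enlarging $K$.

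Density can also be supplied by smoothing. Suppose the widths and input dimension are proportional to $n$, and $B$ is the Euclidean unit ball or its inscribed cube. Adding independent $N(0,\sigma^2/n)$ noise to the weights, for any fixed $\sigma>0$, then preserves (H1) and gives (H2) with high probability, for a larger $K$.

Some condition on the signs of $c$ is necessary. If $L=1$ and every $c_k=-1/\sqrt n$, then $f$ is convex and LP-all is exact. With a dense first layer and $\mu=1$, it certifies a constant radius. By Theorem 4.1, LP-greedy already fails at a radius $O(n^{-1/4})$.

## 4 The Barrier in Closed Form

**Where the constant comes from.** Consider a neuron with nominal value $y$ and interval $[y-r,y+r]$, where $|y|<r$. At $z=y$, the upper bound exceeds the ReLU by $(r-|y|)/2$. The greedy lower bound falls short of it by $|y|(r-|y|)/(2r)$, while the other two lower bounds are exact. Integrating over $y$ gives

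$$\int_{-r}^{r}\frac{r-|y|}{2}\,dy=\frac{r^2}{2},\qquad \int_{-r}^{r}\frac{|y|(r-|y|)}{2r}\,dy=\frac{r^2}{6}. \tag{2}$$

So the greedy relaxation has $4/3$ times as much slack on average. Since the slack is quadratic in $r$, this factor can be absorbed by rescaling all intervals at once. The proof must show that the intervals are nearly symmetric, and that an exact LP solver can exploit almost nothing beyond the slack at the nominal point.

**The recursion.** Define scales and thresholds by

$$\rho_l=n^{-1/2}(\sqrt n\,\mu)^{2^{\,l-1-L}},\qquad H_l=\rho_l(\log n)^{3^l}.$$

They satisfy

$$n^{-1/2}\le\rho_1\le\dots\le\rho_L=O(n^{-1/4}),\qquad \rho_{l+1}=\sqrt n\,\rho_l^2,\qquad \rho_{L+1}=\mu. \tag{3}$$

For a neuron $k$ in layer $l$, put $D_k=\mathbf 1[\hat z_k>H_l]$, and let $D^{(l)}$ be the corresponding diagonal matrix. Treat the output as a single neuron $o$ in layer $L+1$, with $W^{(L+1)}=c^\top$. Set

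$$A^{(l,i)}=W^{(l)}D^{(l-1)}W^{(l-1)}\cdots D^{(i+1)}W^{(i+1)}\qquad(0\le i<l\le L+1).$$

For $j$ in layer $l$ and $k$ in an earlier hidden layer $i$, write $A_{jk}$ for the entry of $A^{(l,i)}$, and $A^\pm_{jk}=\max(\pm A_{jk},0)$. Put $G_j=\max_{\delta\in B}(A^{(l,0)}\delta)_j$.

Let $a^{(1)}=W^{(1)}x^{\rm nom}+b^{(1)}$ and $a^{(l+1)}=W^{(l+1)}D^{(l)}\hat z^{(l)}+b^{(l+1)}$. With $\Phi$ the distribution function of $\varphi$, define

$$q_k=(1-D_k)\,\frac{\varphi(-a_k)}{\Phi(H_l-a_k)}.$$

This plays the role of the density of $\hat z_k$ at the kink. Finally, define

$$R_j(t)=tG_j+\frac14\sum_k|A_{jk}|\,q_kR_k(t)^2, \tag{4}$$

$$P(t)=\frac12\sum_kA^+_{ok}\,q_kR_k(t)^2,\qquad Q(t)=\frac12\sum_kA^-_{ok}\,q_kR_k(t)^2.$$

The sums run over earlier hidden neurons. Both $P$ and $Q$ are polynomials with nonnegative coefficients, supported on degrees $2$ through $2^L$. Set

$$\begin{aligned}
F_{\rm all}(t)=F_{\rm CROWN}(t)&=tG_o+P(t),\\
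F_{\rm last}(t)&=tG_o+\tfrac9{16}P(\tfrac43t),\\
F_{\rm greedy}(t)&=tG_o+\tfrac9{16}P(\tfrac43t)+\tfrac3{16}Q(\tfrac43t).
\end{aligned}$$

**Theorem 4.1 (the computed bounds).** *Assume (H1) and fix $C_0>1$. With probability $1-o(1)$, all four verifiers and all grid radii $\epsilon\in[\rho_1/C_0,\,C_0\rho_1]$ satisfy*

$$|\mathrm{Loss}_{\mathsf V}(\epsilon)-F_{\mathsf V}(\epsilon)|\le n^{-1/17}\mu.$$

*With the same accuracy, the true loss $\mu-\min_{\delta\in\epsilon B}f(x^{\rm nom}+\delta)$ equals $\epsilon G_o$.*

The proof is in Appendices A to C.

**Certified radii.** Call the output *balanced* if $P(t)-Q(t)=o(\mu)$ in probability, uniformly for $t=O(\rho_1)$. For example, this holds if $|c_k|\le K/\sqrt n$ and the signs of $c$ are independent fair coins (Appendix D).

**Theorem 4.2 (the four-thirds law).** *Assume (H1) to (H3). With probability $1-o(1)$, each verifier has $\epsilon_{\mathsf V}=(1+o(1))\,t_{\mathsf V}$, where $t_{\mathsf V}$ is the positive solution of $F_{\mathsf V}(t)=\mu$. Moreover:*

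**(a)** *$\epsilon_{\rm CROWN}/\epsilon_{\rm all}=1-o(1)$.*

**(b)** *$\epsilon_{\rm all}/\epsilon_{\rm last}\le\frac43+o(1)$. If the output is balanced, then $\epsilon_{\rm all}/\epsilon_{\rm greedy}\le(4/3)^{1-2^{-L}}+o(1)$.*

**(c)** *Suppose $\sqrt n\,\mu\to\infty$. Let $\kappa$ be the coefficient of $t^{2^L}$ in $Q$ divided by that in $P$. Then $0\le\kappa\le C^L$, where $C$ depends only on $K$ and $\varphi$, and*

$$\frac{\epsilon_{\rm all}}{\epsilon_{\rm greedy}}=\frac43\Big(\frac{9+3\kappa}{16}\Big)^{2^{-L}}+o(1),\qquad 
\frac{\epsilon_{\rm last}}{\epsilon_{\rm greedy}}=\Big(1+\frac\kappa3\Big)^{2^{-L}}+o(1),\qquad 
\frac{\epsilon_{\rm all}}{\epsilon_*}=o(1).$$

*The first ratio is therefore $\frac43+O(L2^{-L})+o(1)$, with no balance assumption. For a balanced output it is $(4/3)^{1-2^{-L}}+o(1)$.*

The proof is in Appendix D. In the balanced case, the comparison reduces to the identity

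$$\mathrm{Loss}_{\rm greedy}(\epsilon)=\tfrac34\,\mathrm{Loss}_{\rm all}\big(\tfrac43\epsilon\big)+o(\mu).$$

Under the hypothesis of (c), the two losses at a common radius then differ by the factor $(4/3)^{2^L-1}$. A very large improvement in a reported bound can thus mean less than a one-third improvement in radius. Part (c) also shows that, in deep networks, almost all of the gain comes from the intermediate intervals.

## 5 Comparison with the Published Experiments

We ran no new experiments. The table gives ratios of the mean radii that Salman et al. (2019) report for normally trained MNIST networks.

| Network | Hidden layers $L$ | Measured $\epsilon_{\rm all}/\epsilon_{\rm greedy}$ | $(4/3)^{1-2^{-L}}$ |
|---|---|---|---|
| MLP-[2]-100 | 2 | 1.12 | 1.24 |
| CNN-small | 3 | 1.26 | 1.29 |
| CNN-deep-1 | 3 | 1.29 | 1.29 |
| CNN-deep-2 | 5 | 1.43 | 1.32 |
| MLP-[9]-100 | 9 | 1.25 | 1.33 |
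| MLP-[9]-500 | 9 | 1.33 | 1.33 |

Their remaining normally trained MNIST networks, the four CNN-wide models, have ratios from 1.20 to 1.28. Across all datasets and training modes, only two of the 49 ratios exceed $4/3$, namely 1.37 and 1.43.

This is only a consistency check. The measurements use ten inputs and a 5% search tolerance. The networks have modest width and no added noise, and we have not checked our assumptions on them.

## 6 Conclusions and Discussions

For wide, dense networks with bounded spectral norms and smoothed biases, the convex relaxation barrier has a closed form. CROWN already reaches it, and the greedy method misses it by a factor close to $4/3$.

Theorem 4.1 also locates the looseness. The term $P$ arises because all harmful neurons may take their upper bounds simultaneously. Yet any one perturbation moves only a vanishing fraction of the neurons near a kink appreciably (Lemma B.1). This suggests that bypassing the barrier requires constraints that couple neurons.

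The results are asymptotic in the width at fixed depth, and their error terms are too large to apply at practical sizes. Assumptions (H1) and (H2) suit inputs whose dimension is at least proportional to the width. They exclude sparse networks, which certified training often produces. The gain of LP-all in that regime remains open.

## A Decoupling the layers

In the appendices, $O(\cdot)$ hides constants depending on $L,K,\varphi,C_0$. The symbol $\lesssim$ also hides a fixed power of $\log n$. We put $\eta=n^{-1/16}$.

The coefficients $A_{jk}$ depend on later activation patterns, which in turn depend on $\hat z_k$. The following lemma removes this dependence. Define the *masked law* of $\hat z$ by the recursion $\hat z^{(l)}=a^{(l)}+\xi^{(l)}$. Let $\mathcal F$ be generated by all $D_k$ and $D_k\hat z_k$.

**Lemma A.1.** *The true and masked laws of $\hat z$ are within $o(1)$ in total variation. Under the masked law, given $\mathcal F$, the variables $\hat z_k$ with $D_k=0$ are independent. In layer $l$, each has a density on $(-\infty,H_l]$ that is at most $K$, is $K^2$-Lipschitz there, and equals $q_k$ at zero.*

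*Proof.* Since $\log\varphi$ is $K$-Lipschitz, we have $|\varphi'|\le K\varphi$ and $\varphi\le K\Phi\le K$. The first inequality gives $\|\sqrt\varphi-\sqrt{\varphi(\cdot-y)}\|_{L^2}\le K|y|/2$. Squared Hellinger distance is subadditive over products. Hence shifting $\xi^{(l)}$ by a vector $y$ changes its law by at most $K\|y\|_2/2$ in total variation.

Given layer $l<L$, the two laws of layer $l+1$ differ by the shift

$$y=W^{(l+1)}\big(\mathrm{ReLU}(\hat z^{(l)})-D^{(l)}\hat z^{(l)}\big).$$

Only coordinates in $(0,H_l]$ contribute, so $\mathbb E\|y\|_2^2=O(nH_l^3)$. For $l<L$ we have $\rho_l=O(n^{-3/8})$, so this is $\lesssim n^{-1/8}$. Coupling the layers one at a time proves the first claim.

The masked joint density is $\prod_k\varphi(\hat z_k-a_k)$, and each $a_k$ is $\mathcal F$-measurable. Given $\mathcal F$, it therefore factors into the densities $\varphi(y-a_k)/\Phi(H_l-a_k)$ on $y\le H_l$. The two inequalities at the start of the proof give the stated bounds. ∎

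All losses, and the polynomials $P$ and $Q$, are functions of $\hat z$. From now on we may therefore use the masked law. In Appendices B and C we also condition on $\mathcal F$, which fixes $A$, $G$, $q$ and $R$.

By (H1), each block $A^{(l,i)}$ with $i\ge1$ has operator norm $O(1)$, and $\|A^{(l,0)}\delta\|_2=O(1)$ on $B$. The rows of $A$ thus have $\ell_2$ norm $O(1)$ and $\ell_1$ norm $O(\sqrt n)$. Induction on (4), using (3), gives for $t=O(\rho_1)$

$$R_j(t)=O(\rho_l)\ \text{ in layer }l,\qquad tG_o+P(t)+Q(t)=O(\mu). \tag{5}$$

## B Few neurons can move at once

For a point of any relaxation, define

$$s_k=z_k-\hat z_k,\qquad e_k=h_k-\mathrm{ReLU}(\hat z_k)-D_ks_k,\qquad s_o=\mu-f.$$

The affine layers are then equivalent to

$$s_j=(A^{(l,0)}\delta)_j+\sum_kA_{jk}e_k\qquad(j\text{ in layer }l). \tag{6}$$

Let $U_i$ be the set of neurons in layer $i$ with $|\hat z_k|\le H_i$, and let $U=\bigcup_iU_i$. Let $\mathcal Z$ consist of all $(\delta,e)$ such that $\delta\in C_0\rho_1B$, $|e_k|\le2H_i$ on each $U_i$, and $e_k=0$ outside $U$. With $s$ given by (6), put

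$$E_j=\sup_{\mathcal Z}\sum_{k\in U}|A_{jk}||s_k|.$$

**Lemma B.1.** *With probability $1-o(1)$, the following hold for all hidden layers $l$.*

1. *On $\mathcal Z$, every neuron $j$ of layer $l$ has $|s_j|\le H_l/2$.*
2. *On $\mathcal Z$, $\sum_{k\in U_l}|s_k|\lesssim\eta^2n\rho_l^2$.*
3. *$\sum_{j\in\text{layer }l}E_j^2\lesssim\eta^2n\rho_l^2$, and $E_o\lesssim\eta\mu$.*

*Proof.* The events $k\in U_i$ are independent, each with probability at most $2KH_i$. Since $\sqrt nH_i\ge\log^3n$, Bernstein's inequality and a union bound give, for all $i$ and $j$,

$$|U_i|=O(nH_i),\qquad \sum_{k\in U_i}|A_{jk}|=O(\sqrt nH_i). \tag{7}$$

By (6), $|s_j|=O(\rho_1+\sum_{i<l}\sqrt nH_i^2)=o(H_l)$ on $\mathcal Z$. This proves item 1.

For item 2, we use a standard consequence of symmetrization and contraction (Ledoux and Talagrand, 1991). If $Y_k\in\{0,1\}$ are independent, $\sigma_k$ are independent random signs, and $T$ is a bounded symmetric set, then

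$$\mathbb E\sup_{y\in T}\sum_k(Y_k-\mathbb EY_k)|y_k|\le4\,\mathbb E\sup_{y\in T}\sum_k\sigma_kY_ky_k.$$

Fix the layers before $l$, with the size bounds in (7) holding for them. Let $\omega$ be the vector of bounds on their $|e_k|$. Then $\|\omega\|_1\lesssim n\rho_l^2$ and $\|\omega\|_2\lesssim\sqrt n\rho_l^{3/2}$. Restricting $A$ to the rows of layer $l$, we get

$$\begin{aligned}
\mathbb E\sup_{|e|\le\omega}\sum_{k\in U_l}|(Ae)_k|
&\le2KH_l\sup_{|e|\le\omega}\|Ae\|_1+4\sum_m\omega_m\,\mathbb E\Big|\sum_{k\in U_l}\sigma_kA_{km}\Big|\\
&\lesssim\rho_l\sqrt n\,\|\omega\|_2+\sqrt{\rho_l}\,\|\omega\|_1\ \lesssim\ n\rho_l^{5/2}.
\end{aligned}$$

The second line uses the operator norm of $A$ and the $\ell_2$ norms of its columns. The input perturbation contributes at most $O(\rho_1)\sqrt{|U_l|}\lesssim\sqrt n\rho_l^{3/2}$. By (3), both bounds are $\lesssim\eta^2n\rho_l^2$. Markov's inequality proves item 2.

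Items 1 and 2 give $\sum_{k\in U_i}s_k^2\lesssim\eta^2n\rho_i^3$ on $\mathcal Z$. By Cauchy–Schwarz, a neuron $j$ in layer $l$ has

$$E_j^2\lesssim\sum_{i<l}\eta^2n\rho_i^3\sum_{k\in U_i}A_{jk}^2.$$

The inner sum has expectation $\lesssim\rho_i$, and $n\rho_i^4=\rho_{i+1}^2\le\rho_l^2$. Apply Markov's inequality to the total of the inner sums over each hidden layer, and separately at the output. This proves item 3. ∎

## C Proof of Theorem 4.1

Fix a verifier and a radius $\epsilon\le C_0\rho_1$. Write its interval for $s_k$ as $[-v_k,u_k]$. The nominal point is feasible, so $u_k,v_k\ge0$. At the output, $u_o$ is the loss.

Let $\gamma_k^+$ and $\gamma_k^-$ be the distances from $\mathrm{ReLU}(\hat z_k)$ to the upper and lower bounds evaluated at $\hat z_k$. If $\hat z_k=-m\le0$, then, dropping the index,

$$\gamma^+=\frac{v\,(u-m)_+}{u+v},\qquad \gamma^-_{\rm greedy}=\frac{m\,(u-m)_+}{u+v},\qquad \gamma^-_{\rm all}=0, \tag{8}$$

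with $0/0=0$. If $\hat z_k=m>0$, exchange $u$ and $v$. For CROWN, $\gamma^-$ is $0$ or $m$, and it can be nonzero only if $m\le|u-v|/2$. In all cases $0\le\gamma^\pm\le u+v$.

### C.1 Only the slack at the nominal point matters

**Lemma C.1.** *Suppose item 1 of Lemma B.1 holds. Then $u_k+v_k\le H_l$ in each hidden layer $l$. Every neuron $j$, including the output, satisfies*

$$\Big|u_j-\epsilon G_j-\sum_k\big(A_{jk}^+\gamma_k^++A_{jk}^-\gamma_k^-\big)\Big|\le E_j.$$

*The same holds for $v_j$ with $A^+$ and $A^-$ exchanged.*

*Proof.* The upper and lower bounds of a neuron have slopes in $[0,1]$. They therefore confine $e_k$ to an interval whose endpoints are 1-Lipschitz functions of $s_k$. At $s_k=0$ this interval is $[-\gamma_k^-,\gamma_k^+]$. It is nonempty for all $s_k\in[-v_k,u_k]$.

We first show, layer by layer, that feasible points lie in $\mathcal Z$. If this holds before layer $l$, then item 1 gives $u_k+v_k\le H_l$ in that layer. A neuron outside $U_l$ is consequently linear with slope $D_k$, so $e_k=0$. A neuron in $U_l$ has $|e_k|\le\max(\gamma_k^+,\gamma_k^-)+|s_k|\le2H_l$.

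At any feasible point, each $e_k$ with $k\in U$ lies within $|s_k|$ of $[-\gamma_k^-,\gamma_k^+]$. Equation (6) now gives the upper bound on $u_j$.

For the lower bound, choose $\delta$ attaining $\epsilon G_j$. Go through the layers in order, setting $e_k$ to its upper endpoint if $A_{jk}\ge0$ and to its lower endpoint otherwise. Each partial point is feasible, so the next $s_k$ lies in $[-v_k,u_k]$ and the construction continues. The chosen $e_k$ is within $|s_k|$ of $\gamma_k^+$ or $-\gamma_k^-$ respectively, which proves the lower bound.

For $v_j$, apply the same argument to $-s_j$. ∎

This proof also covers LP-last, whose feasible set lies inside that of LP-greedy. It covers the exact network too, with both bounds equal to the ReLU and $\gamma^\pm=0$. The latter case proves the claim about the true loss.

### C.2 Averaging over a layer

Put $(\theta^+,\theta^-)=(\frac12,0)$ for LP-all and CROWN, and $(\frac12,\frac16)$ for LP-greedy. Let $\lambda=2(\theta^++\theta^-)$, which is $1$ or $4/3$, and let $r_j=R_j(\lambda\epsilon)/\lambda$. By (4),

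$$r_j=\epsilon G_j+\frac{\theta^++\theta^-}{2}\sum_k|A_{jk}|\,q_kr_k^2. \tag{9}$$

Write $d_k=|u_k-r_k|+|v_k-r_k|$. We prove by induction that

$$\|d^{(l)}\|_2\lesssim\eta\sqrt n\,\rho_l. \tag{10}$$

In the first layer $d=0$.

Condition on the layers before layer $i$. This fixes the intervals of layer $i$. Suppose they satisfy (10) and have length at most $H_i$. The variables $X_k^\pm=\gamma_k^\pm-\theta^\pm q_kr_k^2$ are then independent across the neurons of layer $i$, and they vanish if $D_k=1$.

Differentiating (8) shows that each expression is 1-Lipschitz in $u$ and in $v$. Replacing both by $r_k$ thus changes $\gamma_k^\pm$ by at most $d_k\mathbf 1[k\in U_i]$. CROWN's $\gamma_k^-$ is itself at most this quantity.

After the replacement, the expectation is $\theta^\pm q_kr_k^2+O(r_k^3)$. This follows from (2) and Lemma A.1, since $r_k=O(\rho_i)\le H_i$. Hence

$$|\mathbb EX_k^\pm|\lesssim\rho_id_k+\rho_i^3,\qquad \operatorname{Var}X_k^\pm\le H_i^2\Pr[k\in U_i]\lesssim\rho_i^3.$$

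For any fixed vector $y$ with $\|y\|_2=O(1)$, it follows from (3) and (10) that

$$\mathbb E\Big(\sum_{k\in\text{layer }i}y_kX_k^\pm\Big)^2\lesssim\rho_i^2\|d^{(i)}\|_2^2+n\rho_i^6+\rho_i^3\lesssim\eta^2\rho_{i+1}^2. \tag{11}$$

Apply (11) to the rows of $A^+$ and $A^-$. Use Markov's inequality, with a factor $\log^2n$, on the sum over each later hidden layer and separately at the output. Together with Lemmas C.1 and B.1, this gives

$$u_j=\epsilon G_j+\sum_k\big(\theta^+A_{jk}^++\theta^-A_{jk}^-\big)q_kr_k^2+\mathrm{err}_j. \tag{12}$$

Provided (10) holds in all earlier layers, the errors satisfy $\|\mathrm{err}^{(l)}\|_2\lesssim\eta\sqrt n\rho_l$ in hidden layer $l$, and $|\mathrm{err}_o|\lesssim\eta\mu$ at the output.

### C.3 The intervals are nearly symmetric

For a hidden neuron, subtracting (9) from (12) leaves

$$u_j-r_j=\frac{\theta^+-\theta^-}{2}\sum_kA_{jk}\,q_kr_k^2+\mathrm{err}_j.$$

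The sum now involves $A$ without absolute values, so the operator norm bound applies. Over layer $l$, its $\ell_2$ norm is $O(\sqrt n\rho_{l-1}^2)=O(\rho_l)$. The same argument applies to $v_j$. This proves (10) for layer $l$ and closes the induction.

At the output, (12) reads

$$u_o=\epsilon G_o+\lambda^{-2}\big(2\theta^+P(\lambda\epsilon)+2\theta^-Q(\lambda\epsilon)\big)+\mathrm{err}_o=F_{\mathsf V}(\epsilon)+\mathrm{err}_o.$$

LP-last has the same $\gamma^+$ as LP-greedy and has $\gamma^-=0$. This deletes the term in $Q$ and gives $F_{\rm last}$.

Lemmas A.1 and B.1 do not depend on $\epsilon$. The remaining steps fail with probability $O(\log^{-2}n)$ per radius, and the range contains $O(\log n)$ grid radii. A union bound completes the proof. ∎

## D Proof of Theorem 4.2

### D.1 The leading coefficients

Let $\bar R^{(l)}$ be the part of $R^{(l)}$ of degree $2^{l-1}$. Let $\bar P$ and $\bar Q$ be the parts of $P$ and $Q$ of degree $2^L$. Thus

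$$\bar R_j^{(1)}=tG_j,\qquad \bar R_j^{(l)}=\frac14\sum_k|W_{jk}^{(l)}|\,q_k\big(\bar R_k^{(l-1)}\big)^2,\qquad \bar P=\frac12\sum_kc_k^+q_k\big(\bar R_k^{(L)}\big)^2,$$

and $\bar Q$ has $c^-$ in place of $c^+$. In this subsection, $C$ depends only on $K$ and $\varphi$ and may increase from line to line.

**Lemma D.1.** *With probability $1-o(1)$, we have $\bar P(\rho_1)=\Omega(\mu)$ and $\bar Q\le C^L\bar P$.*

*Proof.* We no longer condition on $\mathcal F$. Let $y$ be one of the vectors in (H2), restricted to the counted rows and taken in absolute value. Then $\|y\|_1\ge\sqrt n/K$ and $\|y\|_2\le K$.

Given the earlier layers, the $q_j$ of a layer are independent, lie in $[0,K]$, and have means $\varphi(-a_j)$. By Hoeffding's inequality, with probability $1-o(1)$, all these vectors satisfy

$$\sum_jq_jy_j\ge\sum_j\varphi(-a_j)y_j-\log n.$$

Since $a=\hat z-\xi$, (H3) gives a constant $T=T(K,\varphi)$ such that, with probability $1-o(1)$, at most $n/(4K^4)$ neurons per layer have $|a_j|>T$. By Cauchy–Schwarz, these neurons contribute at most $\sqrt n/(2K)$ to $\|y\|_1$. The density $\varphi$ is bounded below on $[-T,T]$, so $\sum_jq_jy_j\ge\sqrt n/C$.

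Put $M_0=t\sqrt n$ and $M_l=\sum_jq_j(\bar R_j^{(l)})^2$. The last inequality gives $\sum_{j\text{ counted}}q_j\bar R_j^{(l)}\ge\sqrt nM_{l-1}/C$. Since $\sum_jq_j\le Kn$, Cauchy–Schwarz yields

$$M_l\ge\frac{M_{l-1}^2}{C},\qquad \bar P\ge\frac{M_{L-1}^2}{C\sqrt n}. \tag{13}$$

Iterating gives $\bar P(t)=\Omega\big((t\sqrt n)^{2^L}/\sqrt n\big)$, which is $\Omega(\mu)$ at $t=\rho_1$.

The rows of $W^{(l+1)}$ have $\ell_2$ norm at most $K$, so $\|\bar R^{(l+1)}\|_\infty\le C\|\bar R^{(l)}\|_\infty M_l^{1/2}$. By (13), $M_{l-1}\le CM_l^{1/2}$. Induction therefore gives $\|\bar R^{(l)}\|_\infty\le C^lM_{l-1}/\sqrt n$. Using $\|c\|_1\le K\sqrt n$, we obtain $\bar Q\le C^LM_{L-1}^2/\sqrt n$. Comparison with (13) finishes the proof. ∎

### D.2 From losses to radii

Each $F_{\mathsf V}$ has nonnegative coefficients and no constant term. Hence $F_{\mathsf V}(\beta t)\ge\beta F_{\mathsf V}(t)$ for $\beta\ge1$, and the reverse inequality holds for $\beta\le1$.

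We also have $F_{\mathsf V}\ge\bar P$, and $F_{\mathsf V}(\rho_1)=O(\mu)$ by (5). Lemma D.1 then gives a constant $C_0$ such that all four roots $t_{\mathsf V}$ lie in $[2\rho_1/C_0,\,C_0\rho_1/2]$.

Apply Theorem 4.1 with this $C_0$. Within its range, $\mathsf V$ certifies every grid radius below $(1-1/\log n)t_{\mathsf V}$ and none above $(1+1/\log n)t_{\mathsf V}$. Above the range, LP-all fails by monotonicity, so every verifier fails. Thus $\epsilon_{\mathsf V}=(1+o(1))t_{\mathsf V}$, and part (a) follows.

*Part (b).* Since $F_{\rm last}(3t/4)\le F_{\rm all}(t)$, we have $t_{\rm last}\ge\frac34t_{\rm all}$.

For a balanced output, $F_{\rm greedy}(t)=\frac34F_{\rm all}(4t/3)+o(\mu)$. Therefore

$$F_{\rm all}\big(\tfrac43t_{\rm greedy}\big)=\big(\tfrac43+o(1)\big)F_{\rm all}(t_{\rm all}).$$

The polynomial $F_{\rm all}$ has nonnegative coefficients and degree $2^L$, so $(4t_{\rm greedy}/3t_{\rm all})^{2^L}\ge\frac43-o(1)$. This is the stated bound.

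*Part (c).* Now $\rho_l/\rho_{l+1}=1/(\sqrt n\rho_l)\to0$. Let $t=O(\rho_1)$ and $l\ge2$. In (4), the input term and the terms from layers before $l-1$ total $O(\rho_{l-1})=o(\rho_l)$. Induction gives $R_j=\bar R_j+o(\rho_l)$, uniformly over layer $l$. Consequently, up to an additive $o(\mu)$,

$$F_{\rm all}(t)=\bar P(t),\qquad F_{\rm last}(t)=\tfrac9{16}\bar P(\tfrac43t),\qquad F_{\rm greedy}(t)=\tfrac{9+3\kappa}{16}\bar P(\tfrac43t).$$

Since $\bar P$ is a monomial of degree $2^L$, solving $F_{\mathsf V}=\mu$ gives the first two ratios. Lemma D.1 gives $\kappa\le C^L$, and balance gives $\kappa=1+o(1)$.

Finally, (H1) implies $\epsilon_*\ge\mu/K^{L+1}$, whereas $\epsilon_{\rm all}=O(\rho_1)=o(\mu)$. ∎

### D.3 Random output signs give balance

We have

$$P(t)-Q(t)=\tfrac12\sum_kA_{ok}q_kR_k(t)^2=c^\top y(t),$$

where $y(t)$ does not involve $c$. By (H1) and (5), $\|y(t)\|_2=O(\sqrt n\rho_L^2)=O(\mu)$ for $t=O(\rho_1)$.

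If the signs of $c$ are independent fair coins and $|c_k|\le K/\sqrt n$, then $c^\top y(t)$ has mean zero and variance $O(\mu^2/n)$. Apply Chebyshev's inequality at $t=\rho_1,2\rho_1,\dots,(2^L+1)\rho_1$. Polynomial interpolation then gives $P-Q=o(\mu)$ in probability, uniformly for $t=O(\rho_1)$. ∎
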